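# ON THE HIDDEN CONVEXITY OF NONLINEAR PROGRAMMING PROBLEMS UNDER THE EXTENDED MANGASARIAN–FROMOVITZ CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for Sequential Quadratic Programming (SQP) often avoid convexity by assuming the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) at every point. We consider feasible inequality constrained problems with $C^2$ data whose constraint violation has compact level sets. For $n\ne4,5$, we prove that EMFCQ holds on $R^n$ if and only if there are a Slater point and a diffeomorphism from the open ball onto $R^n$ that gives each constraint a positive definite Hessian wherever it is active or violated. For $n=4$ and $n=5$ this statement is equivalent to the smooth four-dimensional Schoenflies and Poincaré conjectures, respectively. In any dimension, suppose that EMFCQ holds and that there is only one KKT point, which satisfies linear independence and the strong second order condition. Then, after an exponential rescaling of the constraints, one diffeomorphism makes all constraint violations convex and the objective strictly convex on the feasible set. If there are instead several KKT points, all nondegenerate, the space splits up to a null set into such convex programs, and the least number of pieces equals the number of local minimizers.

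AMS Mathematics Subject Classification: 90C30, 90C26, 90C55, 57R60.

*Key words and phrases:* Nonlinear programming, constraint qualification, hidden convexity, invexity, sequential quadratic programming.

## 1. Introduction

This paper is concerned with the problem

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,$$

where $f$ and the $g_i$ are twice continuously differentiable functions of $x\in R^n$. We write $F$ for the feasible set, $f^*$ for the optimal value, and $p(x)=\max_i[g_i(x)]_+$ for the constraint violation.

An SQP method can be started at an infeasible point if its subproblem is relaxed. In the algorithm of Liu [14], when all constraints are kept, the direction at $x^k$ solves

$$\begin{array}{ll}\min&\langle f'(x^k),d\rangle+\frac12\langle H^kd,d\rangle+\beta_kt\\ \text{s.t.}&g_i(x^k)+\langle g_i'(x^k),d\rangle\le t,\quad t\ge0,\quad i=1,\dots,m,\end{array}\tag{1}$$

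and the step length comes from an Armijo search on $\psi_{\beta_k}=f+\beta_kp$. Solodov [20, 21] analysed related methods for convex constraints. Liu drops convexity and assumes EMFCQ instead: *at every $x$ there is a vector $v$ with*

$$\langle g_i'(x),v\rangle<0\quad\text{for all } i \text{ such that } g_i(x)\ge0.\tag{2}$$

The accumulation points of bounded iterates are then KKT points. Variants of (2) are common in the analysis of such methods; see, for example, [3].

Convex constraints with a Slater point satisfy (2), and (2) survives every change of variables. This raises two questions. Does EMFCQ cover anything other than convex constraints written in other coordinates? And if every KKT point that the method can find is a global solution, must $(P)$ be a convex program written in other coordinates?

The second question belongs to the theory of invexity of Hanson [8] and Craven [2]. A convex program composed with a diffeomorphism is invex, and Martin [15] characterized by a weakened invexity the problems whose KKT points are all global solutions. These conditions assign a vector to each pair of points, and they do not produce a change of variables. Convexifying transformations are known for special classes of problems [9], and their existence is the hypothesis of recent global convergence results under hidden convexity [4, 5].

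Converse results are known for a single function. A smooth coercive function whose only critical point is a nondegenerate minimizer becomes a quadratic in suitable coordinates. Grüne, Sontag and Wirth [6], building on Wilson [23], treat degenerate minimizers for $n\ne4,5$, with a change of variables that may be nonsmooth at the minimizer. Kvalheim and Sontag [12] relate the corresponding linearization problem for $n=5$ to the Poincaré conjecture. Boumal, Criscitiello and Rebjock [1] treat Polyak–Łojasiewicz functions. These results put the level sets of one function in a normal form, whereas the level sets of several functions can cross in complicated patterns that no change of variables removes. With constraints, Morse theory [10] describes the homotopy type of the level sets, but does not give convexity.

We answer both questions for feasible problems in which $p$ has compact level sets. Convexity is required of $g_i$ where $g_i\ge0$, and of $f$ on $F$, since neither (2) nor the KKT conditions restrict these functions elsewhere.

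(a) For $n\ne4,5$, EMFCQ on $R^n$ is equivalent to Slater's condition together with convexity of the constraints, with positive definite Hessians, after one change of variables from a ball. The objective can be made convex in the same sense above a level $c>f^*$ exactly when all KKT values are below $c$ (Theorem 2.11). The two excluded dimensions are equivalent to two conjectures of differential topology (Theorem 2.12).

(b) In every dimension, the whole problem can be made convex in this sense exactly when EMFCQ holds, the KKT point is unique, and a linear matrix inequality at that point is solvable. Under linear independence, and allowing a rescaling of the constraints, the inequality reduces to the strong second order condition (Theorem 2.8).

(c) In every dimension, if EMFCQ holds and all KKT points are nondegenerate, the rescaled problem is, off a null set, a disjoint union of convex programs, one for each local minimizer. Fewer pieces do not suffice (Theorem 2.9).

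If we assume only that $F$ is compact and that the ordinary Mangasarian–Fromovitz condition (MFCQ) holds on $F$, then (b) and (c) apply on a neighborhood of $F$.

Several of our tools are known. Vector fields patched together from Mangasarian–Fromovitz directions are used in [7], rescaling the constraints to convexify the Lagrangian locally is used in [13], and the topological arguments follow the pattern of [6, 12, 23]. The main new step is Lemma 2.3, which makes any finite family of radially increasing functions convex at once.

Section 2 defines convex charts, constructs them, proves the theorems and gives examples showing their limits. Section 3 contains concluding remarks. The following notation is used.

— $B$ is the open Euclidean unit ball of $R^n$, $E$ is the identity matrix, and $A\succ0$ means that $A$ is positive definite;

— $g_0=f$, $[t]_+=\max\{0,t\}$, and $I_0(x)=\{i\ge1\mid g_i(x)=0\}$;

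— a Slater point is a point where $g_i<0$ for all $i\ge1$;

— smooth means $C^\infty$, and all diffeomorphisms are smooth.

## 2. Main results

### 2.1. Model of hidden convexity

We allow the data to be $C^2$ functions on an open set $\Omega\subset R^n$, the main case being $\Omega=R^n$. Throughout Sections 2.1–2.4 we assume:

(**C**) *$F\ne\emptyset$, and $\{x\in\Omega\mid p(x)\le p(z)\}$ is compact for every $z\in\Omega$.*

This includes every problem on $R^n$ with a nonempty compact feasible set on which MFCQ holds. Indeed, the set of points where (2) is solvable is open, so it contains a bounded open set $V\supset F$. Then (C) and EMFCQ hold on $\Omega=\{x\in V\mid p(x)<\min_{\partial V}p\}$.

For a level $c\in[-\infty,\infty)$, define the relatively closed sets

$$S_0=\{x\in F\mid f(x)\ge c\},\qquad S_i=\{x\in\Omega\mid g_i(x)\ge0\},\quad i=1,\dots,m.$$

**Definition 2.1.** A diffeomorphism $\Phi$ from $B$ onto an open set $U\subset\Omega$ is a *convex chart above the level $c$* if $U$ contains a Slater point and

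$$(g_i\circ\Phi)''(y)\succ0\quad\text{whenever }\Phi(y)\in S_i,\qquad i=0,\dots,m.\tag{3}$$

If $c=-\infty$, so that $S_0=F$, we call $\Phi$ a *convex chart*.

The first lemma justifies the name and gives the easy half of each characterization.

**Lemma 2.2.** *Let $\Phi:B\to U$ be a convex chart above the level $c$. Then*

*(i) each $[g_i\circ\Phi]_+$, $i\ge1$, is convex on $B$, the set $\Phi^{-1}(F)$ is convex, and $\max\{f\circ\Phi,c\}$ is convex on this set;*

*(ii) EMFCQ holds on $U$;*

*(iii) a KKT point $x\in U$ with $f(x)\ge c$ is the unique minimizer of $f$ on $F\cap U$.*

*Proof.* Let $C\subset B$ be convex, and let $G$ be a $C^2$ function with $G''\succ0$ at the points of $C$ where $G\ge a$. On each segment in $C$ the function $\max\{G,a\}$ is locally convex, hence convex. Applying this first to the constraints and then to the objective gives (i).

Moreover, for distinct $y,z\in C$,

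$$G(y)\ge\max\{G(z),a\}\quad\Longrightarrow\quad\langle G'(y),z-y\rangle<0.\tag{4}$$

Otherwise $G''(y)\succ0$ would give $G(y+t(z-y))>G(y)$ for small $t>0$, contrary to the convexity of $\max\{G,a\}$.

If $\Phi(z)$ is a Slater point, (4) shows that $v=\Phi'(y)(z-y)$ satisfies (2) at $\Phi(y)$. This proves (ii).

For (iii), let $x=\Phi(y)$, and suppose that $\Phi(z)\ne x$ is feasible with $f(\Phi(z))\le f(x)$. By (4), the objective and all active constraints have negative derivatives at $x$ along $\Phi'(y)(z-y)$. This is impossible at a KKT point. □

By compactness, on each ball of radius less than one the functions $\max\{g_i\circ\Phi,-\eta\}$ are also convex for some $\eta>0$. On a sufficiently large such ball they are convex constraints that satisfy Slater's condition in its usual form.

### 2.2. Construction of convex charts

We begin with functions that increase along rays. The idea is to compress the exterior of a ball into a thin shell, so strongly that the second derivative of the compression outweighs the Hessians of all the functions.

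**Lemma 2.3.** *Let $G_0,\dots,G_m\in C^2(R^n)$, and let $A_0,\dots,A_m\subset R^n$ be closed. Suppose that $\langle G_i'(x),x\rangle>0$ for $x\in A_i\setminus\{0\}$, and that $G_i''(0)\succ0$ if $0\in A_i$. Then there is a diffeomorphism $\Psi:B\to R^n$ such that $(G_i\circ\Psi)''\succ0$ on $\Psi^{-1}(A_i)$ for every $i$.*

*Proof.* After a dilation, we may assume that $G_i''(x)\succ0$ for $x\in A_i$ with $\|x\|\le2$. By compactness of annuli, there is a smooth nondecreasing function $M:[0,\infty)\to[1,\infty)$ such that, for all $i$,

$$\max\{\|G_i'(x)\|,\|G_i''(x)\|\}\le M(\|x\|)\Big\langle G_i'(x),\frac{x}{\|x\|}\Big\rangle,\qquad x\in A_i,\ \|x\|\ge1.\tag{5}$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[3/2,\infty)$. Put

$$u(s)=6\chi(s)s^2M(s)\exp\Big(6\int_0^sM(t)^2dt\Big).$$

Then

$$u'\ge6M^2u\quad\text{for }s\ge0,\qquad u\ge6Ms^2\quad\text{for }s\ge3/2.\tag{6}$$

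The function $r(s)=\int_0^s(1+u(t))^{-1}dt$ maps $[0,\infty)$ onto an interval $[0,\bar r)$, where $\bar r\le3/2+1/9<2$. Its inverse $s(r)$ is smooth, equals $r$ on $[0,1]$, and satisfies

$$s'=1+u,\qquad s''=(1+u)u'.$$

Here and below $u$, $u'$ and $M$ are evaluated at $s=s(r)$.

Let $q(r)=s(r)/r$. Since $s$ is convex, $1\le q\le s'$. From $q'=(s'-q)/r$ we obtain, for $1\le r<\bar r$,

$$q\le s,\qquad\max\{0,(u-s)/2\}\le q'\le u.\tag{7}$$

Define $\Psi(y)=q(\|y\|)y$. This is a diffeomorphism from the ball of radius $\bar r$ onto $R^n$. It is the identity for $\|y\|\le1$, and there the assertion holds.

Now let $y=rw$ with $\|w\|=1$ and $r>1$, and suppose that $x=\Psi(y)=sw\in A_i$. Write a nonzero direction as $d=aw+b$, where $a\in R$ and $b\perp w$. The first two derivatives of $t\mapsto\Psi(y+td)$ at $t=0$ are

$$\xi=s'aw+qb\qquad\text{and}\qquad(s''a^2+q'\|b\|^2)w+2q'ab.$$

Set $\kappa=\langle G_i'(x),w\rangle>0$. The chain rule, (5), and the inequality $2M|a|\|b\|\le2M^2a^2+\frac12\|b\|^2$ give

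$$\langle(G_i\circ\Psi)''(y)d,d\rangle\ge\langle G_i''(x)\xi,\xi\rangle+\kappa\Big[(s''-2M^2q')a^2+\tfrac12q'\|b\|^2\Big].\tag{8}$$

If $s\le2$, the first term on the right is positive. The bracket is nonnegative, because $s''\ge u'\ge6M^2q'$ by (6) and (7).

If $s>2$, the first term is at least $-\kappa M(s'^2a^2+q^2\|b\|^2)$. Now $u\ge1$, so (6) and (7) give

$$s''\ge3M^2(1+u)^2>2M^2q'+Ms'^2,\qquad q'\ge\frac{6Ms^2-s}{2}>2Mq^2.$$

Thus the right side of (8) is positive in both cases. A dilation of the domain onto $B$ completes the proof. □

The rays will be supplied by the trajectories of a vector field. For a complete smooth vector field $X$ on $\Omega$, let $T_t$ be the flow of $-X$. The *basin* of a zero $z$ of $X$ is the set of $x$ with $T_t(x)\to z$ as $t\to\infty$. We say that $X$ is *radial at $z$ with respect to $\theta$* if $\theta$ is a diffeomorphism from a ball about $0$ onto a neighborhood of $z$, with $\theta(0)=z$ and $X(\theta(y))=\theta'(y)y$.

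**Lemma 2.4.** *Let $X$ be complete, smooth, and radial at $z$ with respect to $\theta$, and let $U$ be the basin of $z$. Suppose, for $i=0,\dots,m$, that $\langle g_i',X\rangle>0$ on $(S_i\cap U)\setminus\{z\}$, and that $(g_i\circ\theta)''(0)\succ0$ if $z\in S_i$. Then $U$ is open, and some diffeomorphism $\Phi:B\to U$ satisfies (3).*

*Proof.* We have $T_t(\theta(y))=\theta(e^{-t}y)$ for $t\ge0$. Hence, for $y\in R^n$, the point

$$\Theta(y)=T_{-t}(\theta(e^{-t}y))$$

does not depend on $t$ once $t$ is large. On any ball one value of $t$ can be used, so $\Theta$ is an injective local diffeomorphism. Its image consists of the points whose trajectories enter the image of $\theta$, and this set is $U$.

Differentiating $\Theta(e^ty)=T_{-t}(\Theta(y))$ gives $\Theta'(y)y=X(\Theta(y))$. Therefore $G_i=g_i\circ\Theta$ and $A_i=\Theta^{-1}(S_i)$ satisfy the hypotheses of Lemma 2.3. Take $\Phi=\Theta\circ\Psi$. □

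A *local ascent field* at $z$ is a smooth field $X_z$ on a neighborhood of $z$ such that $X_z(z)=0$ and, in that neighborhood, $\langle g_i',X_z\rangle>0$ on $S_i\setminus\{z\}$ for $i=0,\dots,m$.

**Lemma 2.5.** *Let EMFCQ hold on $\Omega$. Suppose that the set $Z$ of KKT points in $S_0$ is finite, possibly empty, and that a local ascent field $X_z$ is given at each $z\in Z$. Then there is a complete smooth field $X$ on $\Omega$, equal to $X_z$ near each $z\in Z$, such that*

$$\langle g_i',X\rangle>0\quad\text{on }S_i\setminus Z,\qquad i=0,\dots,m.\tag{9}$$

*Every forward trajectory of $-X$ converges to a point of $Z$ or enters the open set*

$$O=\{x\in\Omega\mid f(x)<c,\ g_i(x)<0,\ i=1,\dots,m\}.$$

*Proof.* Let $x\notin Z$. We claim that some vector $v$ satisfies $\langle g_i'(x),v\rangle>0$ for all $i$ with $x\in S_i$. If $x\notin S_0$, this follows from (2). If $x\in S_0$ and there is no such $v$, Gordan's theorem gives a nontrivial relation

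$$\lambda_0f'(x)+\sum_{i\in I_0(x)}\lambda_ig_i'(x)=0,\qquad\lambda\ge0.$$

By (2), $\lambda_0>0$. Then $x\in Z$, a contradiction.

Since the $S_i$ are closed, the same $v$ works on a neighborhood of $x$ that misses $Z$. Shrink the domain of each $X_z$ so that it contains no other point of $Z$, and combine these fields and the constant ones by a smooth partition of unity. The result satisfies (9) and equals $X_z$ near $z$. Multiplication by a suitable positive smooth function, equal to one near $Z$, makes it complete.

Along a trajectory outside $Z$, each constraint has a negative derivative whenever it is nonnegative. Hence $p$ is nonincreasing, and strictly decreasing while it is positive. Also, $T_t(y)$ is a Slater point for all $y\in F\setminus Z$ and $t>0$.

By (C), the limit set $\Lambda$ of a forward trajectory is nonempty, compact, connected and invariant. The function $p$ is constant on $\Lambda$, so $\Lambda\subset F$. If $\Lambda\subset Z$, the trajectory converges to a point of $Z$.

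Suppose instead that there is $y\in\Lambda\setminus Z$, and that the trajectory never enters $O$. Then $\Lambda\cap O=\emptyset$. Since $T_1(y)\in\Lambda$ is a Slater point, the trajectory eventually consists of Slater points, and these lie in $S_0$. By (9), $f$ eventually decreases along the trajectory, so $f$ is constant on $\Lambda$. But $T_t(y)\in\Lambda\cap(S_0\setminus Z)$ for all $t>0$, and $f$ strictly decreases along this curve. This is a contradiction. □

### 2.3. Global convexity

In this subsection $c=-\infty$, so $S_0=F$ and $O=\emptyset$. At a KKT point $z$ we consider the following linear matrix inequality:

(**L**) *there are symmetric matrices $\Gamma_1,\dots,\Gamma_n$ such that*

$$g_i''(z)+\sum_{j=1}^n\frac{\partial g_i}{\partial x_j}(z)\,\Gamma_j\succ0,\qquad i\in\{0\}\cup I_0(z).\tag{10}$$

We write LICQ for linear independence of the active constraint gradients. Under LICQ the multiplier $\mu$ is unique, and we put $W=f''(z)+\sum_i\mu_ig_i''(z)$. The strong second order sufficient condition (SSOSC) says that $W$ is positive definite on

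$$N=\{d\mid\langle g_i'(z),d\rangle=0\text{ whenever }\mu_i>0\}.$$

The point $z$ is *nondegenerate* if LICQ holds, $\mu_i>0$ for all $i\in I_0(z)$, and the quadratic form $W$ restricted to $N$ is nonsingular. For smooth data, nondegeneracy of all KKT points is a generic property [10].

For $K>0$, let $(P_K)$ be the problem with objective $f$ and constraint functions $(e^{Kg_i}-1)/K$, and let $(P_0)=(P)$. This rescaling preserves the sets $S_i$, assumption (C), EMFCQ, the KKT points, their multipliers and their nondegeneracy.

**Lemma 2.6.** *Let $z$ be a KKT point.*

*(i) If $z$ lies in the image of a convex chart, then (L) holds.*

*(ii) If (L) holds, there is a local ascent field at $z$ that is radial with respect to a map $\theta$ with $(g_i\circ\theta)''(0)\succ0$ for $i\in\{0\}\cup I_0(z)$.*

*(iii) Under LICQ, (L) is equivalent to $W\succ0$. It holds for some $(P_K)$ if and only if SSOSC holds, and it then holds for all large $K$.*

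*Proof.* If $\theta(0)=z$, $\theta'(0)=E$ and $\theta_j''(0)=\Gamma_j$, then the matrix in (10) equals $(g_i\circ\theta)''(0)$. A convex chart takes this form after composition with an affine map. This proves (i).

For (ii), put $\theta_j(y)=z_j+y_j+\frac12\langle\Gamma_jy,y\rangle$. On a small ball, $\theta$ is a diffeomorphism, the inactive constraints stay negative, and $G_i=g_i\circ\theta$ is strictly convex for $i\in\{0\}\cup I_0(z)$. The origin is a KKT point of this local convex program, hence a minimizer. Thus $\theta(y)\in S_i$ implies $G_i(y)\ge G_i(0)$, for the objective as well as for the constraints. If also $y\ne0$, strict convexity gives $\langle G_i'(y),y\rangle>0$. So $X_z(\theta(y))=\theta'(y)y$ defines a local ascent field.

For (iii), add the matrices (10) with weights $1$ and $\mu_i$. The terms containing the $\Gamma_j$ cancel, and we get $W\succ0$. Conversely, by LICQ we can choose the $\Gamma_j$ so that the matrix in (10) equals $\delta E$ for every $i\in I_0(z)$. The matrix for $i=0$ is then $W-\delta\|\mu\|_1E$. It is positive definite for small $\delta>0$ if $W\succ0$.

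In $(P_K)$, the matrix $W$ is replaced by $W+K\sum_i\mu_ig_i'(z)g_i'(z)^T$. By Finsler's lemma, this is positive definite for some $K$, and then for all larger $K$, exactly when SSOSC holds. □

**Lemma 2.7.** *Let $z$ be a nondegenerate KKT point at which SSOSC fails. Then there is a local ascent field at $z$ whose derivative at $z$ has real nonzero eigenvalues, at least one of them negative.*

*Proof.* Let $I_0(z)=\{1,\dots,l\}$. By LICQ there are smooth local coordinates $y=(u,v)\in R^l\times R^{n-l}$, centered at $z$, in which $u_i$ is the second order Taylor polynomial of $g_i$ at $z$. In these coordinates

$$g_i=u_i+\rho_i(y),\qquad f=f(z)-\langle\mu,u\rangle+\tfrac12\langle\widehat Wy,y\rangle+\rho_0(y),$$

where $\rho_i(y)=o(\|y\|^2)$, $\rho_i'(y)=o(\|y\|)$, and $\widehat W$ is the Hessian of the Lagrangian. Its $v$-block $Q$ represents $W$ on $N$. So $Q$ is nonsingular and has a negative eigenvalue.

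With $e=(1,\dots,1)\in R^l$ and $\delta>0$, put

$$X_z(y)=(u+\delta\|y\|^2e,\ Qv).$$

Its derivative at the origin is $\mathrm{diag}(E,Q)$. For $1\le i\le l$,

$$\langle g_i',X_z\rangle=g_i+\delta\|y\|^2+o(\|y\|^2),$$

which is positive for small $y\ne0$ with $g_i\ge0$. Furthermore,

$$\langle f',X_z\rangle=-\langle\mu,u\rangle+\|Qv\|^2-\delta\|\mu\|_1\|y\|^2+O(\|u\|\|y\|)+o(\|y\|^2).$$

At feasible points $[u_i]_+=o(\|y\|^2)$, so $-\langle\mu,u\rangle=\sum_i\mu_i|u_i|+o(\|y\|^2)$. Since all $\mu_i>0$, for small feasible $y$ we get

$$\langle f',X_z\rangle\ge\|u\|^2+\|Qv\|^2-\delta\|\mu\|_1\|y\|^2+o(\|y\|^2).$$

If $\delta$ is small enough, this is positive for all small feasible $y\ne0$. □

We can now characterize the problems that are convex on their whole domain.

**Theorem 2.8.** *Let the data be $C^2$ and let (C) hold. Then $(P)$ has a convex chart onto $\Omega$ if and only if EMFCQ holds on $\Omega$, there is exactly one KKT point, and (L) holds at that point.*

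*In particular, let LICQ hold at a global minimizer $z$. Then some $(P_K)$ has a convex chart onto $\Omega$ if and only if EMFCQ holds on $\Omega$, $z$ is the only KKT point, and SSOSC holds at $z$. In that case $K=0$ is possible exactly when $W\succ0$.*

*Proof.* Suppose that the chart exists. By Lemma 2.2(ii), EMFCQ holds. A minimizer exists by (C), and it is therefore a KKT point. It is the only one by Lemma 2.2(iii), and it satisfies (L) by Lemma 2.6(i).

Conversely, let $z$ be the only KKT point. Apply Lemma 2.5 to the local field of Lemma 2.6(ii). Since $O=\emptyset$, the basin of $z$ is $\Omega$. After shrinking the domain of $\theta$, Lemma 2.4 gives a diffeomorphism $B\to\Omega$ satisfying (3). There are Slater points near $z$ by (2).

The second part follows by applying the first to $(P_K)$ and using Lemma 2.6(iii). □

A convex chart onto $\Omega$ also convexifies the penalty function of the same problem. Fix $x^0\in\Omega$, and consider the compact convex set $\{p\circ\Phi\le p(x^0)\}$. There $\psi_\beta\circ\Phi$ is the maximum of $f\circ\Phi$ and the functions $(f+\beta g_i)\circ\Phi$. For large $\beta$, each of these has a positive definite Hessian wherever it attains the maximum, by (3) and compactness. Hence $\psi_\beta\circ\Phi$ is strictly convex on this set.

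The next theorem allows any number of KKT points.

**Theorem 2.9.** *Let the data be $C^2$, let (C) and EMFCQ hold on $\Omega$, and let all KKT points be nondegenerate. Then there are finitely many local minimizers $z^1,\dots,z^J$, and the following hold.*

*(i) For every large $K$, problem $(P_K)$ has convex charts onto pairwise disjoint open sets $U_1,\dots,U_J$ such that $z^j\in U_j$ and $\Omega\setminus\bigcup_jU_j$ has Lebesgue measure zero.*

*(ii) For no $K$ can the images of fewer than $J$ convex charts of $(P_K)$ cover $F$ up to a null set.*

*Proof.* By MFCQ the set $Z$ of KKT points is closed in $F$, hence compact. Lemmas 2.6 and 2.7 give a local ascent field at each of its points, since the rescaling does not affect this notion. The domain of such a field contains no other KKT point, so $Z$ is finite. By the second order optimality conditions, the local minimizers are the points of $Z$ that satisfy SSOSC, and they are strict.

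Take $K$ so large that (L) holds for $(P_K)$ at every $z^j$. Apply Lemma 2.5 to $(P_K)$, using Lemma 2.6(ii) at the minimizers and Lemma 2.7 at the other points of $Z$. Let $U_j$ be the basin of $z^j$. These sets are disjoint, and each contains Slater points. By Lemma 2.4, each is the image of a convex chart.

Every remaining point of $\Omega$ lies in the basin of another point of $Z$. Such a point is a hyperbolic zero of $-X$ with an unstable direction. By the stable manifold theorem, its basin is a countable union of smooth submanifolds of dimension less than $n$. This proves (i).

Suppose that fewer than $J$ images cover $F$ up to a null set. Each $z^j$ is a limit of interior points of $F$, so it lies in the closure of $F\cap U$ for one of these images $U$. Hence two distinct minimizers $z,z'$ share the same $U$. Let $f(z')\le f(z)$.

Choose $0<\rho<\|z-z'\|$ and $\eta>0$ such that $f\ge f(z)+\eta$ at all feasible points at distance $\rho$ from $z$. Take points of $F\cap U$ close to $z$ and to $z'$, on opposite sides of this sphere, at which $f<f(z)+\eta$. By Lemma 2.2(i), they are joined by a feasible path on which $f<f(z)+\eta$. The path crosses the sphere, which is a contradiction. □

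### 2.4. Convexity without second order conditions

Now let $\Omega=R^n$. We make no assumption on the number or the nature of the KKT points. There may then be no point at which to start the radial structure, and we obtain one from topology.

**Lemma 2.10.** *Let EMFCQ hold on $R^n$, let $c\in R$, and suppose that $f<c$ at every KKT point. Let $X$ be given by Lemma 2.5 with $Z=\emptyset$. Then there is a compact contractible smooth $n$-manifold $D\subset O$ such that $X$ points strictly outward on $\partial D$ and every forward trajectory of $-X$ enters $D$. If $n\ge3$, then $\partial D$ is a homotopy sphere.*

*Proof.* Every trajectory enters the bounded open set $O$. By (9), $T_t(\overline O)\subset O$ for $t>0$. Hence $A=T_1(\overline O)$ is a compact subset of $O$, and $T_t(A)\subset A$ for $t\ge0$.

Choose a smooth function $\omega\ge0$ whose zero set is $A$, and put

$$V(x)=\int_0^\infty\omega(T_t(x))\,dt.$$

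Each point has a neighborhood that is carried into $A$ in a fixed finite time. Thus $V$ is finite and smooth. It vanishes exactly on $A$, and $\langle V',X\rangle=\omega$.

Let $\tau=\min_{\partial O}V>0$. A trajectory that starts outside $O$ meets $\partial O$, so $V\ge\tau$ outside $O$. Therefore $D=\{V\le\tau/2\}$ is a compact smooth manifold contained in $O$, and $X$ points strictly outward on $\Sigma=\partial D$.

Every trajectory starting outside $D$ meets $\Sigma$ exactly once. Consequently $(x,t)\mapsto T_{-t}(x)$ is a diffeomorphism

$$\Sigma\times[0,\infty)\longrightarrow R^n\setminus\operatorname{int}D.\tag{11}$$

It follows that $D$ is a deformation retract of $R^n$, hence contractible. By Lefschetz duality, $\Sigma$ is a homology sphere.

Let $n\ge3$. A loop in $\Sigma$ can be pushed along (11) to the exterior of a ball containing $D$, and it contracts there. Projecting this homotopy to $\Sigma$ shows that $\Sigma$ is simply connected. Hence it is a homotopy sphere. □

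We use the following known fact.

(**T**) *Let $D$ be a compact contractible smooth $n$-manifold, with simply connected boundary if $n\ge3$. If $n\ne4,5$, then $D$ is diffeomorphic to the closed ball. The same holds for $n=5$ if $\partial D$ is diffeomorphic to $S^4$.*

For $n\le2$ this is elementary, and for $n=3$ it follows from Perelman's theorem [18]. For $n\ge5$, see [17, §9].

**Theorem 2.11.** *Let the data be $C^2$ on $R^n$, let (C) hold, and let $n\ne4,5$. For $c>f^*$ the following are equivalent:*

*(i) EMFCQ holds on $R^n$, and $f<c$ at every KKT point;*

*(ii) $(P)$ has a convex chart above the level $c$ onto $R^n$.*

*In particular, EMFCQ holds on $R^n$ if and only if there are a Slater point and a diffeomorphism $\Phi:B\to R^n$ such that each $g_i\circ\Phi$, $i\ge1$, has a positive definite Hessian wherever it is nonnegative.*

*Proof.* Since $c>f^*$, Lemma 2.2 shows that (ii) implies (i).

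Assume (i), and take $X$ and $D$ from Lemma 2.10. By (T), there is a diffeomorphism $\theta:\overline B\to D$. Put $z=\theta(0)$, and define on $D$

$$Y(\theta(y))=\theta'(y)y,\qquad h(\theta(y))=\|y\|^2.$$

Then $\langle h',Y\rangle>0$ on $D\setminus\{z\}$. Since $X$ points strictly outward, $\langle h',X\rangle>0$ on $\{h\ge1-2\eta\}$ for some $\eta\in(0,1/2)$.

Choose a smooth function $\chi:R^n\to[0,1]$ that equals $0$ on $\{h\le1-2\eta\}$, and equals $1$ on $\{h\ge1-\eta\}$ and outside $D$. The field $\widetilde X=\chi X+(1-\chi)Y$ is smooth, complete, and radial at $z$. It satisfies $\langle h',\widetilde X\rangle>0$ on $D\setminus\{z\}$. So every trajectory of $-\widetilde X$ reaches $D$ and then converges to $z$.

The set $D\subset O$ misses every $S_i$. Hence $\langle g_i',\widetilde X\rangle>0$ on $S_i$, and $z$ is a Slater point that lies in no $S_i$. Lemma 2.4 now gives (ii).

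For the last assertion, take $c>\max_Ff$. □

The restriction on $n$ does not come from the method of proof. The smooth four-dimensional Schoenflies conjecture states that both closed sides of a smoothly embedded $S^3\subset S^4$ are diffeomorphic to the closed ball. The smooth four-dimensional Poincaré conjecture states that every smooth homotopy 4-sphere is diffeomorphic to $S^4$.

**Theorem 2.12.** *The assertion of Theorem 2.11 for $n=4$ is equivalent to the first of these conjectures, and for $n=5$ it is equivalent to the second. The same is true of its last assertion alone.*

*Proof.* The dimension was used only to show that $D$ is a ball. For $n=4$, Perelman's theorem gives $\partial D\cong S^3$, so the Schoenflies conjecture suffices. For $n=5$, the Poincaré conjecture gives $\partial D\cong S^4$, and (T) applies.

Conversely, assume the last assertion of Theorem 2.11 in dimension $n$. Let $D\subset R^n$ be a compact smooth $n$-manifold such that $R^n\setminus\operatorname{int}D\cong\partial D\times[0,\infty)$. We claim that $D$ is a ball.

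Choose a smooth function $g_1$ that equals the second coordinate on this product and is negative in $\operatorname{int}D$. The single constraint $g_1\le0$ satisfies (C) and EMFCQ, so the assertion supplies a diffeomorphism $\Phi$. The set $\Phi^{-1}(D)$ is compact and convex. By (4), its smooth boundary is transversal to the rays from an interior point. It is therefore diffeomorphic to the closed ball, which proves the claim.

Let $n=4$, and let $D,D'$ be the closed sides of a smooth $S^3\subset S^4$. By the theorem of Mazur and Morse [16, 19], $D'$ with one interior point removed is diffeomorphic to $S^3\times[0,\infty)$. Removing that point from $S^4$ leaves $R^4$, and the claim shows that $D$ is a ball.

Let $n=5$, and let $\Sigma$ be a smooth homotopy 4-sphere. It bounds a compact contractible smooth manifold $D$ [11]. The manifold $D\cup(\Sigma\times[0,\infty))$ is contractible and simply connected at infinity, so it is diffeomorphic to $R^5$ by Stallings' theorem [22]. The claim gives $\Sigma\cong S^4$. □

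We return to Algorithm 1 of [14], run with all constraints in (1) and with $\rho_2E\succeq H^k\succeq\rho_1E$ for fixed $\rho_1,\rho_2>0$. We use three of its properties.

— It satisfies $\psi_{\beta_k}(x^{k+1})\le\psi_{\beta_k}(x^k)$ and $\beta_{k+1}\ge\beta_k>0$.

— It stops when $(0,0)$ solves (1), that is, when $x^k$ is a KKT point with a multiplier satisfying $\|\mu\|_1\le\beta_k$.

— Under EMFCQ, every accumulation point of a bounded sequence of iterates is a KKT point [14, Theorem 2.7].

**Corollary 2.13.** *Let the data be $C^2$ on $R^n$, $n\ne4,5$, and let $(P)$ be feasible. Suppose that EMFCQ holds, that $f$ is bounded below, and that $p(x)\to\infty$ as $\|x\|\to\infty$. Then the iterates are bounded. The largest value of $f$ at a terminal or accumulation point, taken over all $x^0$ and $\beta_0$, equals*

$$\inf\{c>f^*\mid(P)\text{ has a convex chart above the level }c\text{ onto }R^n\}.$$

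*Thus these points are global solutions for all $x^0$ and $\beta_0$ if and only if such a chart exists for every $c>f^*$.*

*Proof.* By the first property, $(f(x^k)-\inf f)/\beta_k+p(x^k)$ is nonincreasing. Hence $\{p(x^k)\}$ is bounded, and so is $\{x^k\}$. All terminal and accumulation points are therefore KKT points. Conversely, each KKT point is terminal if the algorithm starts there with a large $\beta_0$. The KKT set is compact, and by Theorem 2.11 the largest value of $f$ on it equals the stated infimum. □

### 2.5. Examples

The following problems show the limits of the results.

**Problem 1.** *In Theorem 2.11, assumption (C) cannot be replaced by compactness of $F$.* Use a familiar polynomial with two minimizers and no other critical point:

$$g_1(x)=(x_1^2-1)^2+(x_1^2x_2-x_1-1)^2-\tfrac12.$$

Its critical points are $(1,2)$ and $(-1,0)$, where $g_1<0$, so EMFCQ holds on $R^2$. The set $F$ is compact, contains both points, and misses the line $x_1=0$. It is disconnected, so it is not the image of a convex set.

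**Problem 2.** *The domain $B$ of the chart cannot be replaced by $R^n$.* Let

$$g_1(x)=x_1^3-3x_1x_2^2-1,\qquad g_2(x)=x_1^2+x_2^2-4.$$

Then (C) holds, and $v=-x$ satisfies (2). The set $\{g_1>0\}$ has three components, whereas the complement of a closed convex subset of $R^2$ has at most two.

**Problem 3.** *In Corollary 2.13, convexity need not extend down to the optimal value.* Minimize $x_1^2x_2^2$ subject to $x_1^2+x_2^2\le1$. Taking the inner product of the KKT equation with $x$ gives $4f(x)+2\mu\|x\|^2=0$, so every KKT point is a global solution. The solution set is a cross, which is not homeomorphic to a convex set.

**Problem 4.** *The distortion of a chart can be exponential, and $C^1$ data do not suffice.* For a continuous function $a:R\to[1,3]$, let

$$g_1(x)=x,\qquad g_2(x)=\int_0^xa(t)\,dt,\qquad g_3(x)=-x-1.$$

Both (C) and EMFCQ hold. Suppose that a diffeomorphism $\Phi$, which we may take to be increasing, makes $[g_1\circ\Phi]_+$ and $[g_2\circ\Phi]_+$ convex. Put $b=\Phi'\circ\Phi^{-1}$. Then $b$ and $ab$ are nondecreasing on $[0,\infty)$.

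For $a(t)=2+\cos(2\pi kt)$ with a positive integer $k$, the function $b$ at least triples whenever $a$ falls from $3$ to $1$. So $b(1)\ge3^kb(0)$, although the second derivatives of the constraints are at most $2\pi k$ in absolute value. In general, $\log a=\log(ab)-\log b$ has bounded variation on $[0,1]$. Hence no such $\Phi$ exists if $a$ has unbounded variation there.

## 3. Concluding remarks

We have studied feasible problems with $C^2$ data whose constraint violation has compact level sets. Firstly, for $n\ne4,5$, EMFCQ on the whole space is Slater's condition together with convexity of the active and violated constraints, with positive definite Hessians, in suitable coordinates. Secondly, under EMFCQ and in every dimension, a problem whose only KKT point satisfies LICQ and SSOSC becomes a convex program after rescaling the constraints and changing the variables. Thirdly, under EMFCQ and nondegeneracy, the number of local minimizers is the least number of convex programs into which the rescaled problem splits up to a null set.

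These are existence theorems, and they do not give an efficient way to compute a chart. Problem 4 shows that every chart can be exponentially distorted even when the data are well scaled. Thus estimates obtained directly from EMFCQ can remain much better than estimates transferred from the convex program.

## References

1. N. Boumal, C. Criscitiello and Q. Rebjock, *Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares*, preprint, 2026.
2. B. D. Craven, *Invex functions and constrained local minima*, Bull. Austral. Math. Soc. **24**(1981), 357-366.
3. F. Facchinei, V. Kungurtsev, L. Lampariello and G. Scutari, *Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity*, Math. Oper. Res. **46**(2021), 595-627.
4. I. Fatkhullin, N. He and Y. Hu, *Stochastic optimization under hidden convexity*, arXiv:2401.00108.
5. I. Fatkhullin, N. He, G. Lan and F. Wolf, *Global solutions to non-convex functional constrained problems with hidden convexity*, preprint, 2025.
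6. L. Grüne, E. D. Sontag and F. R. Wirth, *Asymptotic stability equals exponential stability, and ISS equals finite energy gain — if you twist your eyes*, Systems Control Lett. **38**(1999), 127-134.
7. J. Guddat, H. Th. Jongen and J. Rückmann, *On stability and stationary points in nonlinear optimization*, J. Austral. Math. Soc. Ser. B **28**(1986), 36-56.
8. M. A. Hanson, *On sufficiency of the Kuhn–Tucker conditions*, J. Math. Anal. Appl. **80**(1981), 545-550.
9. R. Horst, *On the convexification of nonlinear programming problems: an applications-oriented survey*, European J. Oper. Res. **15**(1984), 382-392.
10. H. Th. Jongen, P. Jonker and F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, Dordrecht, 2000.
11. M. A. Kervaire, *Smooth homology spheres and their fundamental groups*, Trans. Amer. Math. Soc. **144**(1969), 67-72.
12. M. D. Kvalheim and E. D. Sontag, *Global linearization of asymptotically stable systems without hyperbolicity*, Systems Control Lett., 2025.
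13. D. Li, *Zero duality gap for a class of nonconvex optimization problems*, J. Optim. Theory Appl. **85**(1995), 309-324.
14. B. Liu, *On the global convergence of a modified sequential quadratic programming algorithm for nonlinear programming problems with inequality constraints*, J. Appl. Math. & Informatics **29**(2011), 1395-1407.
15. D. H. Martin, *The essence of invexity*, J. Optim. Theory Appl. **47**(1985), 65-76.
16. B. Mazur, *On embeddings of spheres*, Bull. Amer. Math. Soc. **65**(1959), 59-65.
17. J. Milnor, *Lectures on the h-Cobordism Theorem*, Princeton University Press, Princeton, 1965.
18. J. Morgan and G. Tian, *Ricci Flow and the Poincaré Conjecture*, Amer. Math. Soc., Providence, 2007.
19. M. Morse, *Differentiable mappings in the Schoenflies theorem*, Compositio Math. **14**(1959), 83-151.
20. M. V. Solodov, *On the sequential quadratically constrained quadratic programming methods*, Math. Oper. Res. **29**(2004), 64-79.
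21. M. V. Solodov, *Global convergence of an SQP method without boundedness assumptions on any of the iterative sequences*, Math. Programming **118**(2009), 1-12.
22. J. Stallings, *The piecewise-linear structure of Euclidean space*, Proc. Cambridge Philos. Soc. **58**(1962), 481-488.
23. F. W. Wilson, *The structure of the level surfaces of a Lyapunov function*, J. Differential Equations **3**(1967), 323-329.
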